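\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bj}{\mathbf{j}}

\title{What Nonlinear Audits Can See: The Information Content of Anonymous
Polynomial Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fried (2026) determined what linear anonymous audits of order $\le d$ reveal about an
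$n$-player cooperative game: about $n^{d+1}/d!$ of its $2^n-1$ dimensions, for fixed
$d$. We remove linearity from this hierarchy theorem, measuring information by generic
Jacobian rank. For fixed $d,p\ge1$, the anonymous audits of order $\le d$ that are
polynomials of degree $\le p$ in the game carry
\[
\Bigl(1+O\Bigl(\frac{\log n}{n}\Bigr)\Bigr)\binom{2^p+d-2}{d}
\frac{n^{\,d+2^p-1}}{d!\,p!\,(2^p-1)!}
\]
dimensions. A similar formula holds when symmetry is required only within a fixed number
of blocks of comparable size. For $1\le d\le(\frac12-\varepsilon)n$, full information
first occurs at degree $\log_2n+O_\varepsilon(1)$. Anonymous values of degree at most
$2\lceil\log_2n\rceil+2$ determine almost every game. For fixed $d\ge1$ and $p\ge2$, at
almost every game, the smallest coalition that can restructure undetected has
$(d+2^{p-1}-1)\log_2n+O(\log\log n)$ members, against $2d+2$ for linear audits. At
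certain convex games, $2d+2$ players evade every anonymous audit of order $\le d$,
polynomial or not.
\end{abstract}

\section{Introduction}

Suppose an auditor records the mean of each player's marginal contribution in a random
order, and then records its variance too. Both numbers treat the players anonymously.
The mean is the Shapley value, and the linear theory says exactly what it and its
relatives miss. The variance is quadratic in the game, so that theory does not apply to
it. How much could an auditor gain from all statistics of this kind? This paper shows
that anonymous linear values carry about $n^2$ independent numbers, quadratic ones about
$n^4/4$, and cubic ones about $n^8/4320$. The growth stops at degree
$\log_2n+O(1)$, where nothing is left to gain.

\textbf{Earlier work, and what is taken from it.} The common kernel of the symmetric
linear values goes back to Kleinberg and Weiss \cite{KW}; see also \cite{ADG,HLJS}.
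Fried \cite[Theorem~5.4]{F1} treated the interaction functionals \cite{GR} of every
order. His hierarchy theorem says that those of order $\le d$ span a space of dimension
\begin{equation}\label{eq:fried}
\sum_{s=1}^n\binom{n}{\min(d,s,n-s)},
\end{equation}
and he deduced that a coalition can hide from them exactly when it has at least $2d+2$
members. He also asked for an extension to partial symmetry. His sequel \cite{F2} allows
several participation levels, and explicitly leaves nonlinear concepts outside its
scope. Amer and Gim\'enez \cite{AG} computed the kernel of the semivalues modified for
coalition structures, and Kiang \cite{Kiang} studied games that are symmetric within
blocks. All of these results concern linear solutions.

Several ideas below come from other subjects. The Jacobian rank of low-degree
invariants is the usual measure of recoverability in orbit recovery \cite{BBKNPW}. Our
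independence theorem is analogous to the independence of subgraph counts \cite{ELS}. It
uses the products of transposition differences familiar from design theory \cite{GJ}.
The passage from spanning in degree $m$ to identification in degree about $2m$ is a
principle of Blum-Smith and Derksen \cite{BD}, for which we give a direct argument in our
setting. The count in Lemma~\ref{lem:count} is standard representation theory, used in
the same way in \cite[Lemma~4.1]{F2}.

\textbf{This paper extends the hierarchy theorem to every polynomial degree.} The main
difficulty is that counting no longer measures information. Linearly independent
polynomials can be functions of one another: a product of two linear values tells the
auditor nothing new. The results are as follows.
\begin{enumerate}
\item \emph{Independence} (Theorem~\ref{thm:indep}). For fixed order and degree,
linearly independent homogeneous audits are algebraically independent, provided each
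coalition in each of their monomials has a large enough logarithmic number of players
belonging to no other.
\item \emph{The hierarchy} (Theorem~\ref{thm:hierarchy}, the main result). We find the
information at each fixed order and degree, with its leading constant, under anonymity or
under symmetry within a fixed number of blocks of comparable size. In degree one the
answer is exact for all block structures, and with one block it is \eqref{eq:fried}.
\item \emph{The last rung} (Theorem~\ref{thm:ladder}). Anonymous values reach full
information at degree $\log_2n+O(1)$. Raising the order to any fixed fraction of $n$
below one half saves only a bounded number of degrees.
\item \emph{Manipulation} (Theorems~\ref{thm:generic} and~\ref{thm:worst}). For fixed
order $d$ and degree $p\ge2$, the threshold at almost every game is asymptotic to
$(d+2^{p-1}-1)\log_2n$. In the worst case over games it remains $2d+2$, even against
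arbitrary anonymous audits of order $\le d$.
\end{enumerate}

\subsection{Conventions}
The player set is $N=[n]$. ``Almost every game'' means every game outside a proper
algebraic subset of game space. The convex games have nonempty interior, so such
statements also hold for almost every convex game. Implied constants may depend on the
parameters declared fixed. No proof uses a machine computation.

\section{Preliminaries}

We identify a game $v$, with $v(\varnothing)=0$, with its vector of Harsanyi dividends
$z=(z_W)_{\varnothing\ne W\subseteq N}$, so that $v(S)=\sum_{W\subseteq S}z_W$. This
change of coordinates is linear and commutes with relabeling, which acts by
$(gz)_{gW}=z_W$. Write $e_W$ for the coordinate vectors. Player $i$ is \emph{null} if
$z_W=0$ whenever $i\in W$.

Fix a partition $\Pi=\{N_1,\dots,N_b\}$ of $N$, put $n_a=|N_a|$, and let
$G=\prod_a\Sym(N_a)$. Write $G_T$ for the setwise stabilizer of $T$.

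\begin{definition}
Let $d\ge1$. An \emph{audit of order $\le d$} is a family of real functions $I_T$ on
game space, indexed by the sets $T$ with $1\le|T|\le d$. It is \emph{$\Pi$-symmetric}
if $I_{gT}(gz)=I_T(z)$ for all $g\in G$, and \emph{anonymous} if this holds with $b=1$.
It has \emph{degree $\le p$} if every $I_T$ is a polynomial of degree $\le p$. An audit of
order one is a \emph{value}.
\end{definition}

For example, the $p$-th moment of the marginal contribution in a uniformly random order
is an anonymous value of degree $\le p$. A function is the component $I_T$ of some
$\Pi$-symmetric audit exactly when it is $G_T$-invariant. Constant terms carry no
information, so let $\mathcal F(d,p)$ be the span of the polynomials of degree $\le p$,
without constant term, that are $G_T$-invariant for some $T$ with $1\le|T|\le d$.

\begin{definition}
The \emph{information} $\Inf(d,p)$ is the maximum over games $z$ of
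$\dim\{\nabla F(z):F\in\mathcal F(d,p)\}$.
\end{definition}

The maximum is attained at almost every $z$. Near such a $z$, by the constant rank
theorem, the games with the same audit outputs as $z$ form a manifold of dimension
$2^n-1-\Inf(d,p)$. Always $\Inf(d,p)\le\dim\mathcal F(d,p)$. Equality holds for $p=1$,
where the definition agrees with that of \cite{F1}.

A function $f$ on $p$-tuples $\bS=(S_1,\dots,S_p)$ of nonempty coalitions defines the
form
\[
P_f(z)=\sum_{\bS}f(\bS)\,z_{S_1}\cdots z_{S_p}.
\]
Every form of degree $p$ equals $P_f$ for a unique $f$ that is unchanged by reordering
the tuple. We call this $f$ its \emph{coefficient function}. It is invariant under the
same permutations of $N$ as the form.

The \emph{letter} of player $i$ in $\bS$ is $\{l:i\in S_l\}$; there are $q=2^p$ possible
letters. A player with letter $\{l\}$ is \emph{private} to $S_l$. The \emph{type}
$\mu=(\mu^1,\dots,\mu^b)$ of $\bS$ lists the number of players of each block with each
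letter. The types index the $G$-orbits of tuples.

\section{Counting the audits (foundations)}

This section computes how many linearly independent audit components each type
supplies. It also checks that the null-player axiom does not reduce the supply.

Let $M^\mu$ be the space of real functions on the tuples of type $\mu$. Let $M^\mu_d$ be
the span of those that are $G_T$-invariant for some $T$ with $1\le|T|\le d$. The
homogeneous part of degree $p$ of $\mathcal F(d,p)$ is then
$\{P_f:f\in\bigoplus_\mu M^\mu_d\}$.

Put $\delta(n,j)=\binom nj-\binom n{j-1}$. Throughout, $\bj=(j_1,\dots,j_b)$ ranges over
integer vectors with $0\le j_a\le n_a/2$, and $|\bj|=\sum_aj_a$. We use Young's rule
\cite[\S2.11]{Sagan}: the permutation module on words of content $\nu$ contains the
Specht module $S^\lambda$ with multiplicity $K_{\lambda,\nu}$, the number of semistandard
tableaux of shape $\lambda$ and content $\nu$. The Specht modules are absolutely
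irreducible, and $\dim S^{(n-j,j)}=\delta(n,j)$.

\begin{lemma}\label{lem:count}
For every type $\mu$,
\[
\dim M^\mu_d=\sum_{|\bj|\le d}\prod_aK_{(n_a-j_a,j_a),\mu^a}\,\delta(n_a,j_a)
\ \le\ \Delta:=\sum_{|\bj|\le d}\prod_a\binom{q+j_a-2}{j_a}\delta(n_a,j_a).
\]
Equality holds if every entry of $\mu$ is at least $d$.
\end{lemma}

\begin{proof}
In an isotypic component $\rho\otimes\R^k$, the $G_T$-fixed vectors form
$\rho^{G_T}\otimes\R^k$. Their translates span the component if $\rho^{G_T}\ne0$. Put
$t_a=|T\cap N_a|$. By Frobenius reciprocity and Young's rule, $\rho^{G_T}\ne0$ exactly
when $\rho=\bigotimes_aS^{(n_a-j_a,j_a)}$ with $j_a\le\min(t_a,n_a-t_a)$ for all $a$. So
$M^\mu_d$ is the sum of the isotypic components with $|\bj|\le d$, and Young's rule gives
their dimensions.

A two-row semistandard tableau of given content is determined by its second row. That
row is a multiset of $j_a$ letters avoiding the smallest letter, and there are
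$\binom{q+j_a-2}{j_a}$ such multisets. All of them occur if every letter is available at
least $j_a$ times.
\end{proof}

\begin{lemma}\label{lem:null}
The space $\mathcal F(d,p)$ is spanned by components of $\Pi$-symmetric audits of order
$\le d$ and degree $\le p$ for which $I_T(z)=0$ whenever $T$ contains a null player.
\end{lemma}

\begin{proof}
On a fixed type, a $G_T$-invariant function is a function $\phi$ of the letters of the
players in $T$, symmetric within each $T\cap N_a$. Let $x_{i,\sigma}$ indicate that $i$
has letter $\sigma$. There is a unique expansion $\phi=\sum_{T'\subseteq T}\phi_{T'}$ in
which $\phi_{T'}$ is a combination of products $\prod_{i\in T'}x_{i,\sigma_i}$ with all
$\sigma_i\neq\varnothing$. By uniqueness, $\phi_{T'}$ is $G_{T'}$-invariant. It is
supported on tuples whose union contains $T'$, so its form vanishes when $T'$ contains a
null player. The remaining term $\phi_\varnothing$ is constant. On a fixed type it is a
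multiple of $\sum_i\mathbf 1[i\in S_1\cup\dots\cup S_p]$, whose summands have the required
property with $T'=\{i\}$.
\end{proof}

All results on $\mathcal F(d,p)$ therefore hold with the null-player axiom imposed. For
$b=p=1$ the components in the lemma are combinations of the sums
$\sum_{W\supseteq T,\,|W|=s}z_W$, which span the audit family of \cite{F1}.

\section{The independence theorem: when counting measures information}

We now show that nearly all the polynomials just counted carry separate information. The
proof builds a sparse game at which their gradients are independent, adding $p-1$
coalitions at each step. An alternating sum over transpositions cancels every term of the
gradient except the one that uses all the new coalitions. The two lemmas prepare this
cancellation.

Let $B\subseteq N$. A form has \emph{order $\le d$ on $B$} if it is a sum of forms of the
same degree, each invariant under $\Sym(B\setminus T)$ for some $T$ with $|T|\le d$. For
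commuting permutations $\pi_i$, write $\pi_I=\prod_{i\in I}\pi_i$.

\begin{lemma}\label{lem:diff}
Let $f$ be the coefficient function of a form of degree $p$ and order $\le d$ on $B$.

\textup{(a)} If $\pi_0,\dots,\pi_d\in\Sym(B)$ have disjoint supports, then
$\sum_{I\subseteq\{0,\dots,d\}}(-1)^{|I|}f(\pi_I\bS)=0$ for every $\bS$.

\textup{(b)} Let $\tau_1,\dots,\tau_r\in\Sym(B)$ be disjoint transpositions, at least
$d+1$ of which fix the tuple $\bA=(A_1,\dots,A_{p-1})$. Then
$\sum_{I\subseteq[r]}(-1)^{|I|}f(\bA,\tau_IS)=0$ for every $S$.
\end{lemma}

\begin{proof}
(a) A set $T$ with $|T|\le d$ misses the support of some $\pi_i$. The summand of $f$
belonging to $T$ is invariant under this $\pi_i$, so its terms cancel in pairs.

(b) Let $J$ index $d+1$ transpositions fixing $\bA$. For each
$I'\subseteq[r]\setminus J$, apply (a) to these transpositions and the tuple
$(\bA,\tau_{I'}S)$. Sum the results with signs $(-1)^{|I'|}$.
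\end{proof}

A coalition \emph{separates} a pair of players if it contains exactly one of them.

\begin{lemma}\label{lem:pairs}
Let $p,M\ge2$, let $\mathcal S$ be a family of at most $M$ subsets of $N$, and put
$\ell=\lceil p2^p\ln M\rceil$. Among any $2^p\ell$ players there are $\ell$ disjoint
pairs with the following property: for every $(p-1)$-tuple from $\mathcal S$, one of the
pairs is separated by no member of the tuple.
\end{lemma}

\begin{proof}
Divide the players into $\ell$ groups of size $2^p$. Say that a pair serves a tuple if no
member of the tuple separates it. A tuple cuts a group into at most $2^{p-1}$ classes, so
it is served by at least $2^{p-1}$ of the $2^{p-1}(2^p-1)$ pairs in that group. Hence we
can take from each group in turn a pair serving at least a fraction $2^{-p}$ of the
tuples not yet served. At the end at most $M^{p-1}e^{-\ell/2^p}<1$ tuples remain.
\end{proof}

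\begin{theorem}[independence]\label{thm:indep}
Let $\mathcal U$ be a space of dimension $D\ge1$ of forms of degree $p$ and order $\le d$
on $B$. Let $\mathcal X$ be a $\Sym(B)$-invariant family of coalitions. Suppose that, in
every monomial $z_{S_1}\cdots z_{S_p}$ occurring in $\mathcal U$, some $S_l$ belongs to
$\mathcal X$ and every $S_l$ has at least
\[
R=(d+1)^2\,p\,2^p\,\bigl\lceil p2^p\ln(pD)\bigr\rceil
\]
private players in $B$. Then for almost every $z$ the linear map
\[
J(z)\colon\mathcal U\to\R^{\mathcal X},\qquad
F\mapsto\bigl(\partial F/\partial z_W(z)\bigr)_{W\in\mathcal X},
\]
is injective. In particular, any basis of $\mathcal U$ is algebraically independent.
\end{theorem}

\begin{proof}
For $p=1$, the map lists the coefficients of $F$. Let $p\ge2$. We show by induction on
$t\le D$ that some $z$ with at most $(p-1)t$ nonzero dividends has
$\operatorname{rank}J(z)\ge t$. The case $t=D$ gives a maximal minor that is not
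identically zero, which proves the theorem.

For $t=0$ take $z=0$. Suppose $z$ works for some $t<D$. We may assume that $J(z)$ has
rank exactly $t$. Choose $0\ne F\in\ker J(z)$, with coefficient function $f$. Let
$\mathcal S$ consist of $\varnothing$ and the coalitions with nonzero dividend in $z$, so
that $|\mathcal S|\le pD$.

\emph{Step 1: choosing pairs.} Put $\ell=\lceil p2^p\ln(pD)\rceil$ and
$r^*=(d+1)^2(p-1)\ell$. Then $|B|\ge R\ge2^pr^*$. Apply Lemma~\ref{lem:pairs} to
$(d+1)^2(p-1)$ disjoint subsets of $B$, and group the resulting collections $d+1$ at a
time. This gives $r^*$ disjoint pairs, divided into classes $\mathcal P_{i,l}$ for
$0\le i\le d$ and $1\le l\le p-1$, such that
\begin{equation}\label{eq:serve}
\text{any $p-1$ members of $\mathcal S$ leave at least $d+1$ pairs of each class
unseparated.}
\end{equation}
Order each pair arbitrarily. A $p$-tuple \emph{fits} $i$ if, for every $l$ and every
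$(x,y)\in\mathcal P_{i,l}$, player $x$ is private to its last coalition and player $y$ is
private to its $l$-th coalition.

\emph{Step 2: choosing a tuple.} Among the tuples with $f(\bS)\ne0$, take one for which
$|S_1\cup\dots\cup S_p|$ is least. Reorder it so that $S_p\in\mathcal X$. Each $S_l$ has
at least $R-2r^*\ge r^*$ private players in $B$ outside all the chosen pairs. We can
therefore give the players in the pairs distinct partners among these private players:
for $(x,y)\in\mathcal P_{i,l}$, the partner of $x$ is private to $S_p$, and the partner
of $y$ is private to $S_l$.

Let $\pi_i$ exchange every player in $\bigcup_l\mathcal P_{i,l}$ with that player's
partner. The $\pi_i$ have disjoint supports, and $\pi_I\bS$ fits $i$ whenever $i\in I$.
By Lemma~\ref{lem:diff}(a), $f(\pi_I\bS)\ne0$ for some nonempty $I$. Fix $i\in I$, and
write $\pi_I\bS=(\bA,S)$ with $\bA=(A_1,\dots,A_{p-1})$. This tuple fits $i$, its union
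still has the least possible size, and $S\in\mathcal X$. The $A_l$ are distinct. None
belongs to $\mathcal S$, by \eqref{eq:serve}, because $A_l$ separates every pair of
$\mathcal P_{i,l}$.

\emph{Step 3: isolating the tuple.} Let $\tau_1,\dots,\tau_r$ be the transpositions of the
pairs in $\bigcup_l\mathcal P_{i,l}$. For a function $\phi$ on $\mathcal X$, put
\[
\theta(\phi)=\sum_{I\subseteq[r]}(-1)^{|I|}\phi(\tau_IS).
\]
For $F'\in\mathcal U$ with coefficient function $f'$, put
$\xi(F')=\theta(f'(\bA,\cdot))$.

Passing from $S$ to $\tau_IS$ replaces $|I|$ private players of $S$ by players who
already lie in some $A_l$. The union thus shrinks by $|I|$. Minimality gives
$f(\bA,\tau_IS)=0$ for $I\ne\varnothing$, so
\begin{equation}\label{eq:nonzero}
\xi(F)=f(\bA,S)\ne0 .
\end{equation}

Next let $\bA'$ be a $(p-1)$-tuple of nonempty coalitions from
$\mathcal S\cup\{A_1,\dots,A_{p-1}\}$ that omits some $A_l$. The sets $A_{l'}$ with
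$l'\neq l$ contain no player of $\mathcal P_{i,l}$. So by \eqref{eq:serve} at least $d+1$
of the transpositions fix $\bA'$. Lemma~\ref{lem:diff}(b) now gives
\begin{equation}\label{eq:zero}
\theta(f'(\bA',\cdot))=0\qquad\text{for every }F'\in\mathcal U .
\end{equation}

\emph{Step 4: raising the rank.} Put $z^\varepsilon=z+\varepsilon\sum_le_{A_l}$. We have
\[
\frac{\partial F'}{\partial z_W}(z^\varepsilon)
=p\sum_{\bA'}f'(\bA',W)\,z^\varepsilon_{A'_1}\cdots z^\varepsilon_{A'_{p-1}} .
\]
Apply $\theta$ in the variable $W$. By \eqref{eq:zero}, only the $(p-1)!$ orderings of
$\bA$ contribute, so
\[
\theta\bigl(J(z^\varepsilon)F'\bigr)=p!\,\varepsilon^{p-1}\xi(F').
\]
Thus $\xi$ lies in the row space of $J(z^\varepsilon)$ for every $\varepsilon\ne0$. By
\eqref{eq:nonzero} it does not lie in the row space of $J(z)$. Choose $t$ independent
rows of $J(z)$. For small $\varepsilon\neq0$, the corresponding rows of
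$J(z^\varepsilon)$, together with $\xi$, are still independent. Hence $J(z^\varepsilon)$
has rank at least $t+1$, and $z^\varepsilon$ has at most $(p-1)(t+1)$ nonzero dividends.
\end{proof}

\section{The hierarchy theorem: information by order and degree}

The count gives an upper bound on information. The independence theorem attains that
bound on all but a vanishing fraction of the types.

\begin{theorem}\label{thm:hierarchy}
\textup{(a)} For every partition $\Pi$ and every $d\ge1$,
\[
\Inf(d,1)=-1+\sum_{|\bj|\le d}\ \prod_{a=1}^b(n_a-2j_a+1)\,\delta(n_a,j_a).
\]
This equals $2^n-1$ if and only if $d\ge\sum_a\lfloor n_a/2\rfloor$.

\textup{(b)} Fix $b,d,p\ge1$ and $\alpha>0$, and put $q=2^p$. If $n_a\ge\alpha n$ for
every $a$, then as $n\to\infty$,
\[
\Inf(d,p)=\Bigl(1+O\Bigl(\frac{\log n}n\Bigr)\Bigr)\,\frac1{p!}
\sum_{|\bj|=d}\ \prod_{a=1}^b\binom{q+j_a-2}{j_a}\frac{n_a^{\,j_a+q-1}}{j_a!\,(q-1)!}.
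\]
In particular, anonymous audits have
\[
\Inf(d,p)=\Bigl(1+O\Bigl(\frac{\log n}n\Bigr)\Bigr)\binom{2^p+d-2}{d}
\frac{n^{\,d+2^p-1}}{d!\,p!\,(2^p-1)!}.
\]
\end{theorem}

\begin{proof}
(a) For $p=1$, a type is a profile $s_a=|S\cap N_a|$. The multiplicity in
Lemma~\ref{lem:count} is $1$ if $j_a\le s_a\le n_a-j_a$ for all $a$, and $0$ otherwise.
Sum over profiles, and subtract $1$ for the empty coalition. Every term of the sum is
positive, and the terms over all $\bj$ total $2^n$. This gives the last assertion.

(b) The number of types, allowing empty coalitions, is
\[
Q=\prod_a\binom{n_a+q-1}{q-1}=(1+O(1/n))\prod_a\frac{n_a^{q-1}}{(q-1)!}.
\]
Prescribing one entry of the type, or imposing $|S_l|=|S_{l'}|$ for some $l\ne l'$,
removes one of its $b(q-1)$ free parameters. Each such condition therefore leaves
$O(Q/n)$ types. Also
\[
\Delta=(1+O(1/n))\sum_{|\bj|=d}\prod_a\binom{q+j_a-2}{j_a}\frac{n_a^{j_a}}{j_a!}.
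\]
It suffices to prove $\Inf(d,p)=(1+O(\log n/n))\,Q\Delta/p!$.

Reordering a tuple does not change its monomial. So the forms of degree $p$ in
$\mathcal F(d,p)$ come from the $(1+O(1/n))Q/p!$ types with
$|S_1|\le\dots\le|S_p|$, each contributing at most $\Delta$ dimensions. Degrees $p'<p$
contribute $O(n^{d+b(2^{p'}-1)})=O(Q\Delta/n)$ more. Hence
\[
\Inf(d,p)\le\dim\mathcal F(d,p)\le(1+O(1/n))\,Q\Delta/p!.
\]

For the lower bound, let $R'$ be the larger of $d$ and the number $R$ of
Theorem~\ref{thm:indep} computed with $D=\dim\mathcal F(d,p)$. Then $R'=O(\log n)$. Call
a type \emph{wide} if $|S_1|<\dots<|S_p|$ and all its entries are at least $R'$. There
are $(1-O(R'/n))Q/p!$ wide types. Distinct tuples of wide type have distinct monomials.
By Lemma~\ref{lem:count}, the space
\[
\mathcal U=\Bigl\{P_f:f\in\bigoplus_{\mu\text{ wide}}M^\mu_d\Bigr\}
\subseteq\mathcal F(d,p)
\]
has dimension $(1-O(R'/n))Q\Delta/p!$. It satisfies the hypotheses of
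Theorem~\ref{thm:indep} with $B=N_1$ and $\mathcal X$ the family of all nonempty
coalitions. Therefore $\Inf(d,p)\ge\dim\mathcal U$.
\end{proof}

\begin{remark}
With one block, summing over $j$ at each coalition size turns (a) into
\eqref{eq:fried}. With several blocks, (a) answers the partial-symmetry question of
\cite{F1} for the class of all linear audits that are symmetric within blocks. Part (b)
compares the ways of improving an audit. An extra order adds one to the exponent
$d+b(2^p-1)$, an extra block adds $2^p-1$, and an extra degree adds $b2^p$.
\end{remark}

\section{The ladder theorem: logarithmic degree closes the gap}

From here on all audits are anonymous. Fried obtains full information from values by
giving up anonymity \cite[Theorem~7.1]{F1}. This section keeps anonymity and finds the
degree that is needed instead. The upper bounds rest on a short list of coalitions that
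tells all the players apart.

\begin{lemma}\label{lem:labels}
Let $n\ge4$ and $m=\lceil\log_2n\rceil+1$. There are nonempty coalitions
$A_1,\dots,A_m$ of distinct sizes such that only the identity permutation fixes them all.
\end{lemma}

\begin{proof}
We give the players distinct words in $\{0,1\}^m$, and let $A_l$ contain those whose
$l$-th bit is $1$. Note that $m<n$. Use the $m$ words $1^i0^{m-i}$ with $0\le i<m$, and
also $1^m$ if $n-m$ is odd. Complete the list with complementary pairs of unused words.
This is possible because $2^m-2m\ge n-m$. Then $|A_l|=m-l+\lceil(n-m)/2\rceil$.
\end{proof}

\begin{theorem}\label{thm:ladder}
Let $n\ge4$, and let $p^*(n,d)$ be the least $p$ with $\Inf(d,p)=2^n-1$.

\textup{(a)} For every $d\ge1$, $p^*(n,d)\le\lceil\log_2n\rceil+2$.

\textup{(b)} For large $n$, $p^*(n,1)>\log_2n-2$. For each $\varepsilon>0$,
$p^*(n,d)=\log_2n+O_\varepsilon(1)$ uniformly in $1\le d\le(\frac12-\varepsilon)n$.

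\textup{(c)} Almost every game is distinguished from every other game by the anonymous
values of degree at most $2\lceil\log_2n\rceil+2$.
\end{theorem}

\begin{proof}
Take $A_1,\dots,A_m$ from Lemma~\ref{lem:labels}, and put $u=\sum_le_{A_l}$.

(a) For a nonempty $S\notin\{A_1,\dots,A_m\}$ and a player $i$, the polynomial
\[
F_{S,i}(z)=\sum_{g:\,g(i)=i}z_{gA_1}\cdots z_{gA_m}z_{gS}
\]
belongs to $\mathcal F(1,m+1)$. A permutation $g$ contributes to $\nabla F_{S,i}(u)$ only
if it maps $m$ of the $m+1$ sets $A_1,\dots,A_m,S$ onto $\{A_1,\dots,A_m\}$. If the
omitted set is $S$, then $g$ is the identity, and the contribution is $e_S$. If the
omitted set is $A_l$, then sizes force $gS=A_l$ and $gA_{l'}=A_{l'}$ for $l'\ne l$. The
size of $S$ determines $l$, so by Lemma~\ref{lem:labels} there is at most one such $g$. It
is not the identity. If it exists, choose a player $i$ that it moves; otherwise choose
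any $i$. Then $\nabla F_{S,i}(u)=e_S$. The gradients of the sums
$\sum_{|W|=|A_l|}z_W$ supply the remaining $m$ directions.

(b) Put $q=2^p$ and set $z_\varnothing=1$. The $G_T$-invariant polynomials of degree
$\le p$ are spanned by sums over $G_T$-orbits of $p$-tuples, now allowing empty
coalitions. An orbit is determined by the multisets of letters on $T$ and off $T$. Hence
\begin{equation}\label{eq:crude}
\Inf(d,p)\le\binom{d+q-1}{q-1}\binom{n+q-1}{q-1}\sum_{t=1}^d\binom nt .
\end{equation}
Let $H$ be the binary entropy function. If $q\le\beta n$, then
$\binom{n+q}q\le2^{\gamma(\beta)n}$, where $\gamma(\beta)=(1+\beta)H(\beta/(1+\beta))$.
Since $\gamma(1/4)<0.91$, \eqref{eq:crude} gives $\Inf(1,p)\le n^22^{0.91n}$ whenever
$q\le n/4$. This proves the first claim. If $d\le(\frac12-\varepsilon)n$ and
$q\le\beta n$, the right side of \eqref{eq:crude} is at most
$2^{(2\gamma(\beta)+H(1/2-\varepsilon))n}$. For small enough $\beta=\beta(\varepsilon)$
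this is exponentially smaller than $2^n$. Together with (a), this proves the second claim.

(c) For nonempty $S$, define a map from games to games by
\[
\Phi_S(z)=\sum_{g\in\Sym(N)}z_{gA_1}\cdots z_{gA_m}\,e_{gS}.
\]
It commutes with relabeling, and $\Phi_S(u)=e_S$. So the vectors $\Phi_S(z)$ form a basis
for almost every $z$. Fix such a $z$, and suppose that all of $\mathcal F(1,2m)$ takes
the same values at $z'$ as at $z$.

Given $S$, choose a linear combination $\Phi$ of these maps with $\Phi(z)=e_S$. The
following polynomials in $x$ belong to $\mathcal F(1,2m)$:
\[
\sum_{W\ni i}\Phi(x)_W^2,\qquad\sum_{W\not\ni i}\Phi(x)_W^2,\qquad
\sum_W\Phi(x)_W,\qquad\sum_W\Phi(x)_Wx_W .
\]
At $z$, and hence at $z'$, the first vanishes for $i\notin S$ and the second for
$i\in S$. So $\Phi(z')$ is a multiple of $e_S$. The third shows that $\Phi(z')=e_S$, and
the fourth then gives $z'_S=z_S$.
\end{proof}

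\section{Manipulation thresholds}

As in \cite{F1}, a \emph{restructuring} of a coalition $C$ adds to the game a nonzero
game $w$ whose dividends are supported on subsets of $C$. Put $c=|C|$. For linear audits
of order $\le d$, an undetected restructuring exists if and only if $c\ge2d+2$
\cite[Theorem~8.2(b)]{F1}, whatever the original game. For nonlinear audits the original
game matters. We treat almost every game first, and then the worst case.

\begin{theorem}\label{thm:generic}
Fix $d\ge1$ and $p\ge2$, and put $\kappa=d+2^{p-1}-1$. There is a constant $K$ such that,
for large $n$, almost every game $z$ has the following properties for every coalition $C$.

\textup{(a)} If $c\le\kappa\log_2n-K$, every restructuring of $C$ changes some anonymous
audit of order $\le d$ and degree $\le p$.

\textup{(b)} If $c\ge\kappa\log_2n+2^p\log_2\log_2n$, there are arbitrarily small
restructurings of $C$ that change no such audit.
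\end{theorem}

\begin{proof}
There are finitely many coalitions, so we may fix $C$.

(a) Put $k=p-1$. Consider the types $\mu$ of $k$-tuples $\bA$ such that
\[
|A_1|<\dots<|A_{k-1}|<n/2\le|A_k|\le3n/4
\]
and every $A_l$ has at least $\alpha n$ private players. For a small fixed
$\alpha=\alpha(p)>0$, these conditions hold on a nonempty open region of the simplex of
types divided by $n$. So there are $\Theta(n^{2^k-1})$ such types. Fix
$B'\subseteq N\setminus C$ of size $\lfloor n/5\rfloor$, and let $T$ range over the
$d$-subsets of $B'$. The number of labels $(\mu,T)$ is $D=\Theta(n^\kappa)$. For suitable
$K$ we have $D\ge2^c$.

For $\varnothing\ne S\subseteq C$ define
\[
U^S_{\mu,T}(z)=\sum_{\substack{\bA\text{ of type }\mu\\
T\subseteq A_k,\ A_k\cap C=S}}z_{A_1}\cdots z_{A_k}.
\]
For fixed $S$ these $D$ forms are linearly independent. Indeed, for large $n$ some tuple
of type $\mu$ has $A_k\cap(B'\cup C)=T\cup S$, and its monomial occurs only in
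$U^S_{\mu,T}$. Apply Theorem~\ref{thm:indep} to their span, in degree $k$, with
\[
B=N\setminus C,\qquad\mathcal X=\mathcal X_S=\{A:|A|\ge n/2,\ A\cap C=S\}.
\]
Its hypotheses hold because $\alpha n-c$ exceeds the required $O(\log n)$. So there is a
game at which, for every $S$, the $D$ gradients in the $\mathcal X_S$-variables are
independent.

These gradients depend only on the dividends of coalitions of size less than $n/2$. Hold
those dividends fixed. Each $U^S_{\mu,T}$ is then linear in the $\mathcal X_S$-variables,
so the vector $(U^S_{\mu,T})_{\mu,T}\in\R^D$ can be given any value. The families
$\mathcal X_S$ are disjoint, so this can be done separately for each $S$. Consequently
the $D\times(2^c-1)$ matrix $(U^S_{\mu,T}(z))$ has full column rank for some $z$, and
hence for almost every $z$.

Now consider the $G_T$-invariant form of degree $p$
\[
\sum_{\substack{\bA\text{ of type }\mu\\T\subseteq A_k}}z_{A_1}\cdots z_{A_k}
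\sum_{\substack{W\subseteq A_k\\1\le|W|\le c}}z_W .
\]
A restructuring $w$ leaves every $z_{A_l}$ unchanged, since $|A_l|>c$. It adds the worth
$w(A_k\cap C)$ to the inner sum. The form therefore changes by
$\sum_SU^S_{\mu,T}(z)\,w(S)$. Since $w\neq0$ and the matrix has full column rank, this is
nonzero for some $(\mu,T)$.

(b) Passing to a subcoalition, assume $c=\lceil\kappa\log_2n+2^p\log_2\log_2n\rceil$. For
a form of degree $p'\le p$, the derivatives in the variables $z_W$, $W\subseteq C$,
depend only on its coefficient function at tuples whose last coalition has size at most
$c$. These tuples have at most $(n+1)^{2^{p'-1}-1}(c+1)^{2^{p'-1}}$ types. Each type
contributes $O(n^d)$ dimensions, by Lemma~\ref{lem:count}. So the Jacobian of
$\mathcal F(d,p)$ in these $2^c-1$ variables has rank
$O(n^\kappa(\log n)^{2^{p-1}})$, which is less than $2^c-1$ for large $n$. At almost
every $z$ this rank is maximal, and so locally constant. The constant rank theorem gives
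a curve through $z$, varying only those variables, on which all the audits are constant.
\end{proof}

If $z$ is interior to the convex cone, the small restructurings in (b) preserve
convexity. Part (a) cannot extend to every game, as the next theorem shows. Write
$\Aut(z)=\{g\in\Sym(N):gz=z\}$.

\begin{theorem}\label{thm:worst}
Let $d\ge1$, and consider all anonymous audits of order $\le d$, with no linearity or
continuity assumption.

\textup{(a)} They all agree on $z$ and $z'$ if and only if $z'=gz$ for a permutation $g$
that preserves every orbit of $\Aut(z)$ on the sets of size at most $d$.

\textup{(b)} There are a game and a restructuring of $C$ that none of them detects if and
only if $c\ge2d+2$. The games before and after can both be taken convex.
\end{theorem}

\begin{proof}
(a) If $g$ is as stated, then $I_T(gz)=I_{g^{-1}T}(z)=I_T(z)$. For the converse, fix
$T_0$ with $1\le|T_0|\le d$. Let $I_T(x)=1$ if $(x,T)=(hz,hT_0)$ for some permutation
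$h$, and $I_T(x)=0$ otherwise. This audit is anonymous and $I_{T_0}(z)=1$. So $z'=hz$ for
some $h$ fixing $T_0$. For any $g$ with $z'=gz$, we have $g^{-1}h\in\Aut(z)$ and
$g^{-1}T_0=g^{-1}hT_0$. Thus $g$ preserves the orbits.

(b) For $c\le2d+1$, linear audits detect every restructuring
\cite[Theorem~8.2(b)]{F1}. Otherwise take disjoint pairs $\{x_i,y_i\}\subseteq C$ for
$0\le i\le d$, with transpositions $\tau_i$, and put
\[
w(S)=\prod_{i=0}^d\bigl(\mathbf 1[x_i\in S]-\mathbf 1[y_i\in S]\bigr),\qquad
v_\pm(S)=|S|^2\pm w(S).
\]
The mixed second differences of $|S|^2$ equal $2$, and those of $w$ lie in $\{0,\pm1\}$.
So both games are convex. They differ by a restructuring of $C$, and $v_-=\tau_0v_+$. A
set $T$ with $|T|\le d$ misses some pair $\{x_i,y_i\}$. Then $\tau_0T=\tau_0\tau_iT$ and
$\tau_0\tau_i\in\Aut(v_+)$, so (a) applies.
\end{proof}

\section{Concluding remarks}

The linear hierarchy of \cite{F1} is the first level of a hierarchy in two parameters.
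For fixed order $d$ and degree $p$, anonymous audits carry information of order
$n^{d+2^p-1}$, and Theorem~\ref{thm:hierarchy} gives the constant. For almost every game
the blind spot depends on low degree: anonymous values of logarithmic degree remove it
(Theorem~\ref{thm:ladder}). What anonymity alone conceals is smaller, and consists of
certain relabelings of games that have symmetries (Theorem~\ref{thm:worst}).

Three questions remain. First, for $p\ge2$ the hierarchy formula is asymptotic, and we do
not have its exact value. Second, full rank occurs at degree $\log_2n+O(1)$, but our proof
of unique identification uses twice that degree; is the factor of two needed? Third, our
audits may be required to satisfy the null-player axiom, but we have imposed neither
efficiency nor positivity. How much information do those axioms remove in degree
$p\ge2$?

\begin{thebibliography}{99}
\bibitem{ADG} R.~Amer, J.~Derks and J.~M.~Gim\'enez, On cooperative games, inseparable by
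semivalues, \emph{Internat. J. Game Theory} 32 (2003), 181--188.
\bibitem{AG} R.~Amer and J.~M.~Gim\'enez, Separability by semivalues modified for games
with coalition structure, \emph{RAIRO Oper. Res.} 43 (2009), 215--230.
\bibitem{BBKNPW} A.~S.~Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry and
A.~S.~Wein, Estimation under group actions: recovering orbits from invariants,
\emph{Appl. Comput. Harmon. Anal.} 66 (2023), 236--319.
\bibitem{BD} B.~Blum-Smith and H.~Derksen, Generic orbits, normal bases, and generation
degree for fields of rational invariants, preprint, 2025.
\bibitem{ELS} P.~Erd\H{o}s, L.~Lov\'asz and J.~Spencer, Strong independence of graphcopy
functions, in \emph{Graph Theory and Related Topics}, Academic Press, 1979, 165--172.
\bibitem{F1} M.~Fried, What semivalues cannot see: the information content of anonymous
marginal values, arXiv:2607.07013, 2026.
\bibitem{F2} M.~Fried, What multichoice values cannot see: the information content of
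anonymous values for games with graded participation, arXiv:2608.01527, 2026.
\bibitem{GR} M.~Grabisch and M.~Roubens, An axiomatic approach to the concept of
interaction among players in cooperative games, \emph{Internat. J. Game Theory} 28
(1999), 547--565.
\bibitem{GJ} J.~E.~Graver and W.~B.~Jurkat, The module structure of integral designs,
\emph{J. Combin. Theory Ser. A} 15 (1973), 75--90.
\bibitem{HLJS} L.~Hern\'andez-Lamoneda, R.~Ju\'arez and F.~S\'anchez-S\'anchez, Dissection
of solutions in cooperative game theory using representation techniques,
\emph{Internat. J. Game Theory} 35 (2007), 395--426.
\bibitem{Kiang} W.~Kiang, Induced representations in cooperative games with homogeneous
groups of players, arXiv:2605.00962, 2026.
\bibitem{KW} N.~L.~Kleinberg and J.~H.~Weiss, Equivalent $N$-person games and the null
space of the Shapley value, \emph{Math. Oper. Res.} 10 (1985), 233--243.
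\bibitem{Sagan} B.~E.~Sagan, \emph{The Symmetric Group}, 2nd ed., Springer, 2001.
\end{thebibliography}

\end{document}
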